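\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Super Gradient Descent on a Typical Function: An Exponential Error Law and the Optimal Step Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super Gradient Descent minimizes a function of one variable by repeatedly moving the worse endpoint of an interval inward. We ask how accurate it is on a typical Lipschitz function, a fine random zigzag whose rescaled limit is Brownian motion. In this limit every fixed step $\alpha$ misses the global minimum almost surely. The miss is very small: as $\alpha\to0$, the quantity $\sqrt\alpha\log(1/\text{error})$ converges to an exponential law. We then find an optimal step rule. A restarted version that stores a constant number of points reaches error $\epsilon$, with failure probability at most $\delta\ge\epsilon$, using $(2+o(1))\log(1/\epsilon)\log(\log(1/\epsilon)/\delta)$ evaluations in probability. No algorithm improves the constant $2$, whatever its memory. In particular, the smallest error attainable on a Brownian path with $n$ evaluations is $\exp(-(\frac12+o(1))\,n/\log n)$.
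\end{abstract}

\section{Introduction}
Minimizing a function on an interval is the simplest problem of global optimization, and it arises in every line search. For a unimodal function, a shrinking bracket solves it exponentially fast. With many local minima, every piece removed from the bracket may contain the solution.

Achour \cite{achour} proposed to keep the bracket anyway and to shrink it slowly. His method, Super Gradient Descent (SuGD), moves the worse endpoint by a small fraction of the bracket. His argument bounds the error on a $k$-Lipschitz function by a multiple of the step $\alpha$. This worst-case bound ignores the fact that the moves become shorter with the bracket, so that the method may follow the minimizer through many scales. How many scales does it survive on a typical function, and how should its steps be chosen to survive the most?

Our first contribution is a limit law for the error (Theorem \ref{thm:law}). The number of scales survived is exponentially distributed in the limit, with mean of order $\alpha^{-1/2}$. The proof rests on the observation that the difference between the two endpoint values, as a function of the bracket length, is itself a Brownian motion. Our second contribution is a step rule that is optimal among all algorithms, including the leading constant (Theorems \ref{thm:lower} and \ref{thm:upper}). This gives the asymptotic cost of minimizing a Brownian path and shows that constant memory suffices to attain it.

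\section{State of the Art}
Below, $W$ is a standard Brownian motion on $[0,1]$. It has minimum $m$, attained at an almost surely unique point $x^*$. The \emph{error} of a point $x$ is $R(x)=W(x)-m$. Logarithms are natural.

\subsection{Super Gradient Descent (SuGD)}
Starting from $[x_0,y_0]=[0,1]$, SuGD \cite{achour} moves the endpoint with the larger value of $f$ inward by
\[
\alpha\,(y_n-x_n)\bigl(1+|F(x_n,y_n)|\bigr),
\]
where:
\begin{itemize}
\item $F(x,y)=(f(y)-f(x))/(y-x)$ is the \emph{global gradient},
\item $\alpha>0$ is the optimization step, and the right endpoint moves in case of a tie.
\end{itemize}

\textbf{Pros}: Stores two points; the limiting error is at most $\alpha k(1+k)$ if $f$ is $k$-Lipschitz and $\alpha(1+k)<1$.

\textbf{Cons}: A move can cross the minimizer, which is then lost for good.

\subsection{Fixed Grids and Bracketing Methods}
The best nonadaptive error on $W$ with $n$ evaluations has order $n^{-1/2}$ \cite{ritter}, and the limit law for a uniform grid is known \cite{agp}. Calvin \cite{calvin97} obtained better polynomial rates adaptively, with bounded memory. Starr and Wu observed numerically that golden-section search is unreliable on Brownian bridges \cite{starr}, and bounded the error and failure probability of a bisection method \cite{wu}.

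\textbf{Pros}: Simple, with little storage.

\textbf{Cons}: The guarantees are far from the known lower bound.

\subsection{Statistical and Optimistic Methods}
These methods store the evaluations and split the most promising gap. They achieve mean error smaller than any power of $1/n$ \cite{chh}, and error $e^{-c\sqrt n}$ in probability \cite{calvin11}. Grill, Valko and Munos \cite{grill} reach error $\epsilon$ with probability $1-\epsilon$ using $O(\log^2(1/\epsilon))$ evaluations on average. In the other direction, Calvin \cite{calvin07} proved a lower bound of order $\log(1/\epsilon)\log\log(1/\epsilon)$ under a conditioned Wiener measure. His earlier paper \cite{calvin01} states rates $e^{-n\delta_n}$ with $\delta_n\to0$ slowly. Corollary \ref{cor} below shows that such a rate cannot hold beyond $\delta_n\sim1/(2\log n)$.

\textbf{Pros}: Faster than every polynomial rate.

\textbf{Cons}: Storage grows with the number of evaluations.

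\medskip
In summary, we know of no earlier average-case analysis of SuGD. For Brownian minimization in general, we know of no earlier result giving the sharp constant, the sharp dependence on the failure probability, or an optimal method with bounded memory.

\section{Methodology}
We first describe the random model and the two step rules, and then prove their guarantees. The letters $C,c$ denote positive constants that may change from line to line. The oscillation, $\osc$, is the maximum minus the minimum. Standard facts on Brownian motion and on the three-dimensional Bessel process $Z$ started at $0$ are in \cite{ry}. We often use the \emph{bridge formula}: a Brownian bridge of duration $h$ between heights $a,b\ge0$ reaches $0$ with probability $e^{-2ab/h}$.

\subsection{Super Gradient Descent on a Random Function}
Divide $[0,1]$ into $r$ equal parts. Let $f_r(0)=0$ and give $f_r$ slope $+k$ or $-k$ on each part, by independent fair coin tosses. Then $f_r$ is $k$-Lipschitz, and $\sqrt r f_r/k$ converges in law to $W$.

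The \emph{fixed-step rule} moves the endpoint with the larger value of $W$ inward by $\alpha(y_n-x_n)$. Its bracket $I_n=[x_n,y_n]$ has length $d_n=(1-\alpha)^n$. Put
\[
M_n=\min\{W(x_n),W(y_n)\},\qquad \err_n=M_n-m,\qquad \err=\lim_n\err_n .
\]
The sequence $M_n$ is nonincreasing. This rule describes the unmodified SuGD on $f_r$, with the error measured relative to the amplitude of $f_r$.

\begin{proposition}\label{prop}
Let $\alpha(1+k)<1$ and let $\hat x_r$ be the limit point of SuGD on $f_r$. As $r\to\infty$, the variable $\sqrt r\,(f_r(\hat x_r)-\min f_r)/k$ converges in law to $\err$.
\end{proposition}

\begin{proof}
Couple the functions so that $\sqrt r f_r/k\to W$ uniformly, almost surely. Then $f_r\to0$ uniformly, so $F\to0$ on brackets whose length stays away from zero. The fixed-step rule almost surely meets no tie. By induction, the $n$th bracket of SuGD converges to $I_n$ for each $n$. The brackets are nested and $d_n\to0$, so $\hat x_r$ converges to the common point of the $I_n$.
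\end{proof}

The second rule is Algorithm \ref{alg}. The worse endpoint still moves inward, but the step is proportional to the square of its height above the best value seen. Each move is tested with the bridge formula, and the descent restarts on the convex hull of the pieces that could not be discarded. Its parameters are
\begin{equation}\label{par}
L=\log\frac1\epsilon,\quad \lambda_0=\log\frac L\delta,\quad \lambda=\lambda_0+6\log\lambda_0,\quad \eta=\lambda^{-1/4},\quad q=\lambda^{1/100}.
\end{equation}
Two of its ideas come from Lipschitz optimization. Steps that grow with the height above the record go back to Evtushenko \cite{evt}. Finding a good record cheaply before covering the interval is the two-phase idea of Hansen, Jaumard and Lu \cite{hjl}.

\begin{algorithm}[ht]
\caption{Restarted Super Gradient Descent}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $W$, accuracy $\epsilon$, failure probability $\delta$
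\State \textbf{Initialize:} $I=[0,1]$; $v$ always denotes the least value evaluated so far
\For{$j=0,1,\dots,\lceil L/\log q\rceil$, as long as $I\ne\emptyset$}
 \State Evaluate $W$ at $\lceil\lambda\rceil+1$ equally spaced points of $I$, endpoints included
 \State Set $\sigma=q^{-j}$ and $[x,y]=I$, then reset $I=\emptyset$
 \While{$x<y$}
  \State Let $s\in\{x,y\}$ be the endpoint with the larger value
  \State Set $h=\max\{2(1-\eta)(W(s)-v)^2,\ \sigma^2\}/\lambda$
  \Repeat
   \State Let $t\in[x,y]$ be at distance $\min\{h,y-x\}$ from $s$
   \State Evaluate $W(t)$, unless $t$ is the other endpoint
   \If{$2(W(s)-v)(W(t)-v)\ge\lambda h$}
    \State Discard the piece between $s$ and $t$
   \ElsIf{$h=\sigma^2/\lambda$}
    \State Keep it: replace $I$ by the convex hull of $I\cup\{s,t\}$
   \Else
    \State Reject the trial: set $h=\max\{h/2,\sigma^2/\lambda\}$
   \EndIf
  \Until{the piece is discarded or kept}
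  \State Move the endpoint $s$ to $t$
 \EndWhile
\EndFor
\State \textbf{Return:} the point with value $v$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Error Law for a Fixed Step}
We first define the constant in the law. Let $X(t)$, $t\ge0$, be a Brownian motion, let $X(-t)=Z(t)$, and let $U$ be uniform on $[0,1]$, the three being independent. With $u_i=U+i$ and $\xi_i=\sgn X(u_i)$, put
\begin{equation}\label{Y}
Y=\sup_{i\ge0}\Bigl\{\max_{[u_i-1,u_i]}(-\xi_iX)-\sum_{j=0}^i\bigl(-\xi_jX(u_j-1)\bigr)_+\Bigr\},
\qquad \gamma=\sqrt{8/\pi}\;\E Y .
\end{equation}

\begin{theorem}\label{thm:law}
We have $0<\gamma<\infty$. Let $T$ be an exponential variable of rate $\gamma$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, almost surely $\err>0$.
\item[(b)] As $\alpha\to0$, $\sqrt\alpha\,\log(1/\err)$ converges in law to $T$.
\item[(c)] If $\alpha=an^{-2/3}$ with $a>0$ fixed, then $n^{-1/3}\log(1/\err_n)$ converges in law to $\min\{a/2,\,T/\sqrt a\}$. For any steps $\alpha=\alpha(n)\to0$, it is bounded in probability.
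\end{enumerate}
\end{theorem}

\begin{proof}
The proof has six parts. We encode the run by a Brownian motion, compute the chance of losing $x^*$ in one scale, and show that losses at different scales are nearly independent.

\medskip\noindent\textbf{Part 1: Rearranging the path.}
Let the moving endpoint slide continuously, and let $B(t)$ be the right value minus the left value when the bracket has length $t$. Thus $B(t)/t$ is the global gradient. On the $n$th \emph{cell} $[d_{n+1},d_n]$,
\[
B(t)=\begin{cases}W(x_n+t)-W(x_n)&\text{if the right endpoint moves,}\\ W(y_n)-W(y_n-t)&\text{if the left endpoint moves.}\end{cases}
\]
Suppose that, given $B$ on $[d_n,1]$, the path on $I_n$ is a Brownian bridge. This holds for $n=0$. Both expressions above are then bridges from $0$ to $B(d_n)$, and revealing either on the cell leaves a bridge on $I_{n+1}$. So the supposition holds for all $n$. The conditional laws obtained are those of a Brownian motion given its future. Hence $B$ is a standard Brownian motion. This is a version on a geometric grid of the rearrangement behind Sparre Andersen's identity \cite[XII.8]{feller}, \cite{bertoin}.

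It also follows that $(W(x_n+d_nt)-W(x_n))/\sqrt{d_n}$, $0\le t\le1$, is a standard Brownian motion. The run from step $n$ onward is therefore a rescaled copy of the whole run. We call this \emph{stationarity}.

Let $s_n=\sgn B(d_n)$. On the piece removed at step $n$, the values of $W$ are $M_n+s_nB(t)$, with $t$ in the $n$th cell. Define the \emph{dip} and the \emph{gain} of the cell by
\[
D_n=\max_{[d_{n+1},d_n]}(-s_nB),\qquad G_n=\bigl(-s_nB(d_{n+1})\bigr)_+ .
\]
The piece has minimum $M_n-D_n$, and $M_{n+1}=M_n-G_n$. If $D_n\ge0$, then $B$ vanishes in the cell.

Let $V_n$ be the event that the minimizer of $W$ on $I_n$ lies outside $I_{n+1}$. It is determined by the dips and gains of index at least $n$, hence by $B$ on $[0,d_n]$. Since $\Pp(V_n)=\Pp(V_0)>0$, Blumenthal's zero--one law shows that infinitely many $V_n$ occur almost surely. At the first one, $x^*$ is lost. This proves (a).

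The depth below $M_n$ reached by the first $n$ removed pieces is
\[
Y_n=\max_{j<n}\Bigl(D_j-\sum_{l=j}^{n-1}G_l\Bigr)_+ .
\]
The bridge formula gives the exact identity
\begin{equation}\label{exact}
\Pp(x^*\notin I_n)=\E\Bigl[1-\exp\Bigl(-\frac{2Y_n(Y_n+|B(d_n)|)}{d_n}\Bigr)\Bigr].
\end{equation}

\medskip\noindent\textbf{Part 2: Gains accumulate near the zeros of $B$.}
Let $\alpha\le1/2$. Extend $B$ and the grid $(d_n)$ beyond time $1$, and read $B$ in increasing time from a grid point $t_0$. The first \emph{visit} consists of the cell containing the first zero after $t_0$ and the two following cells. Each later visit is defined in the same way, from the first zero after the preceding visit. Cells outside the visits have negative dips. The strong Markov property gives three facts.

\begin{enumerate}
\item[(i)] Given the past at its defining zero, a visit has total gain at least $\sqrt{\alpha t_0}$ with probability at least an absolute constant $p>0$. Indeed, its second cell has length $h\ge\alpha t_0$, and adjacent cell lengths differ by a factor of at most $2$. It suffices that $B>\sqrt h$ at the end of the second cell and $B<0$ at the end of the third.

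\item[(ii)] After a visit contained in $[0,1]$, the wait for the next zero exceeds $z$ with probability at most $C\sqrt{\alpha/z}$. Indeed, $|B|$ has mean at most $\sqrt{3\alpha}$ at the end of the visit.

\item[(iii)] Let $O_i$ be the maximum of $|B|$ on the part of visit $i$ within $[0,1]$, or $0$ if that part is empty. Then $\Pp(O_i>z\sqrt\alpha)\le Ce^{-cz^2}$. After the defining zero this is the Gaussian maximal inequality. Before it, suppose $B$ took time $\theta$ to reach zero from its value $b$ at the end of the preceding visit, or at $t_0$. Reversed in time, $|B|$ is a Bessel bridge, that is, the norm of a three-dimensional Brownian bridge from $0$ to a point of norm $|b|$. Over time $\min\{\alpha,\theta\}$ its linear part contributes at most $\sqrt\alpha\,|b|/\sqrt\theta$, and $|b|/\sqrt\theta$ is the modulus of a standard Gaussian. The centered part obeys the maximal inequality.
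\end{enumerate}

\medskip\noindent\textbf{Part 3: The loss rate.}
We claim that if $\alpha\to0$ and $\alpha n\to S\in(0,\infty)$, then
\begin{equation}\label{rate}
\Pp(x^*\notin I_n)=\bigl(\gamma S/2+o(1)\bigr)\sqrt\alpha .
\end{equation}
Here constants may depend on $S$. Start the visits at $t_0=d_n\to e^{-S}$. The terms of $Y_n$ coming from visit $i$ are at most the positive part of $O_i$ minus the gains of the earlier visits. By (i), (iii) and the binomial tail bound, one of them exceeds $z\sqrt\alpha$, for $z\ge0$, with probability at most $Ce^{-c(i+z^2)}$. So all moments of $Y_n/\sqrt\alpha$ stay bounded, and the visits after the $i$th affect $Y_n$ with probability at most $Ce^{-ci}$. By (ii), the number of cells spanned in $[0,1]$ by the first $i$ visits is tight. The same estimates on a unit grid give $\E Y<\infty$. The term $i=0$ of \eqref{Y} is nonnegative, and almost surely positive when $X(U)>0$. Hence $\E Y>0$.

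Let $\zeta$ be the first zero of $B$ after $d_n$. Given $(B(d_n),\zeta)$, the path before $\zeta$ is a reversed Bessel bridge up to sign, and the path after it is an independent Brownian motion. Thus $s_nB(\zeta+\alpha\zeta t)/\sqrt{\alpha\zeta}$ converges in law to $X$ on compact sets.

In these units the grid tends to a unit grid, whose phase is the fractional part of $\log\zeta/\log(1-\alpha)$. The pair $(B(d_n),\zeta)$ has a density that converges in $L^1$. Therefore the phase is asymptotically uniform and independent of the pair, as in \cite{agp}. Each finite truncation of \eqref{Y} is an almost surely continuous function of the path and the grid. With the preceding tail estimates, this gives
\[
\bigl(B(d_n),\,Y_n/\sqrt\alpha\bigr)\Longrightarrow\bigl(B(e^{-S}),\,\one_{\zeta<1}\sqrt\zeta\,Y\bigr),
\]
where on the right $\zeta$ is the first zero after $e^{-S}$ and $Y$ is independent of $B$.

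By \eqref{exact}, uniform integrability and scaling, $\Pp(x^*\notin I_n)/\sqrt\alpha$ tends to
\[
2\,\E Y\cdot\E\bigl[\,|b|\sqrt{1+\theta}\;\one_{1+\theta<e^S}\bigr],
\]
where $b$ is a standard Gaussian and $\theta$ is the time to reach zero from $b$. Given $b$, the density of $\theta$ is $|b|e^{-b^2/2t}/\sqrt{2\pi t^3}$. Also $\E[b^2e^{-b^2/2t}]=(1+1/t)^{-3/2}$. The last expectation in the display is therefore
\[
\int_0^{e^S-1}\frac{dt}{\sqrt{2\pi}\,(1+t)}=\frac S{\sqrt{2\pi}},
\]
which proves \eqref{rate}.

\medskip\noindent\textbf{Part 4: Losses do not cluster.}
Let $\ell=\lceil1/\alpha\rceil$. \emph{Block} $i$ consists of steps $i\ell,\dots,(i+1)\ell-1$. Let $A_i$ be the union of the $V_n$ in block $i$. It is the event that the minimizer on $I_{i\ell}$ lies outside $I_{(i+1)\ell}$. Applying \eqref{rate} with $S=1$ and $S=2$ gives
\begin{equation}\label{one}
\Pp(A_i)=(\gamma/2+o(1))\sqrt\alpha,\qquad \Pp(A_0\cap A_1)=o(\sqrt\alpha).
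\end{equation}
We show that, uniformly for $i\ge2$,
\begin{equation}\label{two}
\Pp(A_0\cap A_i)\le C\alpha^{0.55}.
\end{equation}
Outside an event of probability $O(\alpha)$, the oscillation of $B$ on each cell of blocks $0$ and $i$ is at most $\alpha^{0.49}$. In that case $V_n$, for $n$ in block $i$, forces $|B(d_n)|\le\alpha^{0.49}$. Moreover, $A_0$ forces $\sum_{l\ge j}G_l\le D_j$ for some $j<\ell$, and so
\begin{equation}\label{small}
\sum_{l\ge\ell}G_l\le\alpha^{0.49}.
\end{equation}

Split $A_i$ according to the largest $n$ in block $i$ for which $V_n$ occurs. Each of these disjoint events is determined by $B$ on $[0,d_n]$. Condition on such a path, with $|B(d_n)|\le\alpha^{0.49}$. Start the visits at the least grid point $t_0\ge\max\{d_n,\alpha^{0.1}\}$.

The conditional mean of $|B(t_0)|$ is at most $C\alpha^{0.05}$. Also $d_\ell/2-t_0\ge c$, because $d_n\le d_\ell^2$ and $d_\ell\to1/e$. So $B$ vanishes in $[t_0,d_\ell/2]$, except with probability $C\alpha^{0.05}$. By (ii), the waits between the first $\lceil\alpha^{-0.2}\rceil$ visits are then all at most $\alpha^{0.3}$, except with probability $C\alpha^{0.15}$. In that case these visits end before $d_\ell$. By (i), their gains total at least $c\alpha^{-0.2}\alpha^{0.55}$, except with exponentially small probability. This contradicts \eqref{small}. Hence $\Pp(A_0\cap A_i)\le C\alpha^{0.05}\Pp(A_i)+O(\alpha)$, which is \eqref{two}.

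\medskip\noindent\textbf{Part 5: The first loss is exponential.}
Let $\mu_i$ be the minimum of $W$ on the pieces removed in block $i$, and put
\[
\Gamma_i=\Bigl|\mu_i-\min_{I_{(i+1)\ell}}W\Bigr|\Big/\sqrt{d_{i\ell}} .
\]
Given $B$ on $[d_\ell,1]$, the bridge formula bounds the density of $\min_{I_\ell}W$ by $C(1+|B(d_\ell)|)$. By stationarity,
\begin{equation}\label{gap}
\Pp(\Gamma_i\le z)\le Cz .
\end{equation}

Let $K=\lceil\log^2\alpha\rceil$ and $A_i'=\{\mu_i<\min(\mu_{i+1},\dots,\mu_{i+K})\}$. This event contains $A_i$ and depends only on $B$ on $[d_{(i+K+1)\ell},d_{i\ell}]$. On $A_i'\setminus A_i$, the minimum over $I_{(i+1)\ell}$ is attained in $I_{(i+K+1)\ell}$, which has an endpoint of value greater than $\mu_i$. So $\Gamma_i\sqrt{d_{i\ell}}$ is at most the oscillation on that bracket, whose mean is at most $Ce^{-K/2}\sqrt{d_{i\ell}}$. By \eqref{gap} and Markov's inequality, $\Pp(A_i'\setminus A_i)=O(\alpha^3)$.

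Two events determined by $B$ before time $t'$ and after time $t>t'$ have covariance at most $\sqrt{t'/t}$ in absolute value. This follows from the Markov property, because the maximal correlation of a Gaussian pair equals the modulus of its correlation.

We now apply the blocking argument of extreme value theory \cite{llr}. Fix $u>0$. Divide the first $\lfloor u/\sqrt\alpha\rfloor$ blocks into groups of $g=\lceil\alpha^{-0.01}\rceil$ blocks, separated by $2K$ blocks. The blocks outside complete groups contain a loss with probability $o(1)$. By \eqref{one}, \eqref{two} and Bonferroni's inequality, a group contains a loss with probability $(\gamma/2+o(1))g\sqrt\alpha$. Replace each $A_i$ by $A_i'$ and factor the groups one at a time, at a cost of at most $e^{-K/2}$ each. If $J$ is the first $i$ for which $A_i$ occurs, we obtain
\begin{equation}\label{J}
\Pp(\sqrt\alpha\,J>u)\longrightarrow e^{-\gamma u/2}.
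\end{equation}

\medskip\noindent\textbf{Part 6: From the first loss to the error.}
We have $m=\mu_J$, and the limit point lies in $I_{(J+1)\ell}$. Thus
\[
\Gamma_J\sqrt{d_{J\ell}}\le\err\le\osc_{I_{J\ell}}W .
\]
With probability tending to one, $J\le1/\alpha$, and every $i\le1/\alpha$ satisfies $\Gamma_i\ge\alpha^2$ and $\osc_{I_{i\ell}}W\le\sqrt{d_{i\ell}}/\alpha$. Then $\log(1/\err)=(1+o(1))J/2+O(\log(1/\alpha))$, and \eqref{J} gives (b).

Finally,
\[
\max\{\err,\,M_n-\min_{I_n}W\}\le\err_n\le\err+\osc_{I_n}W .
\]
After division by $\sqrt{d_n}$, the two quantities involving $I_n$ are positive variables whose laws depend on neither $n$ nor $\alpha$. So $\log(1/\err_n)$ differs from $\min\{\log(1/\err),\frac12\log(1/d_n)\}$ by a tight term. Now (c) follows from (b) and the inequality $\min\{\alpha^{-1/2},\alpha n\}\le n^{1/3}$.
\end{proof}

\subsection{Theoretical Limit for All Algorithms}
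We recall the shape of $W$ near its minimum. Given $x^*$, the two paths $R(x^*\pm t)$ are independent Brownian meanders \cite{denisov}. A meander of duration $u$ has density $\sqrt{\pi u/2}/Z(u)$ with respect to the law of $Z$ on $[0,u]$ \cite{imhof}. This density has second moment $\pi/2$. Equivalently, the meander is the norm of a three-dimensional process whose independent coordinates are one Brownian bridge and two Brownian motions.

Let $H_\rho$ be the convex hull of $\{R\le\rho\}$, and write $|\cdot|$ for Lebesgue measure.

\begin{lemma}\label{lem}
The following estimates hold with absolute constants.
\begin{enumerate}
\item[(a)] For $\phi\ge0$, \ $\E\int_{H_\rho}\phi(R(u))\,du\le4\int_0^\infty\phi(r)\min\{r,\rho\}\,dr$.
\item[(b)] $\Pp(|H_\rho|>z\rho^2)\le Cz^{-1/4}$, and $\Psi_\rho=\int_{H_\rho}(R(u)+\rho)^{-2}du$ satisfies $\E\Psi_\rho^2\le C$.
\item[(c)] Let $Q_\pm(l)=l^{-1}\sup R(x^*\pm t)^2$, over $0\le t\le l$ with $x^*\pm t\in[0,1]$. For $0<\theta<1$, \ $\E[e^{\theta Q_\pm(l)/2}\mid x^*]\le4(1-\theta)^{-3/2}$.
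\item[(d)] Let $w_h(u)$ be the oscillation of $W$ on $[u-2h,u+2h]\cap[0,1]$. For $r\ge\sqrt h$ and $n\ge1$,
\[
\E\bigl|\{u:R(u)\le r,\ w_h(u)\ge(n-1)\sqrt h\}\bigr|\le Cr^2e^{-cn^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For fixed $u$, the drops $a=W(u)-\min_{[0,u]}W$ and $b=W(u)-\min_{[u,1]}W$ are independent half-normal variables. Their joint density is at most $2/(\pi\sqrt{u(1-u)})$, whose integral over $u$ is $2$. We have $R(u)=\max\{a,b\}$, and $u\in H_\rho$ exactly when $|a-b|\le\rho$. Integration over $(a,b)$ gives the claim.

(b) By the meander density, Cauchy--Schwarz and scaling, two facts about the last time $g$ with $Z(g)=1$ suffice. The first is the standard bound $\Pp(g>z)\le Cz^{-1/2}$. The second is that $\int_0^g(Z+1)^{-2}dt$ has a finite fourth moment. This integral is at most $\tau+\int_\tau^gZ^{-2}dt$, where $\tau$ is the hitting time of $1$. By Lamperti's time change, the last integral is the last zero of a Brownian motion with drift $1/2$. Both terms have exponential tails.

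(c) Adding an independent centered linear term turns the bridge coordinate into a Brownian motion. By Jensen's inequality, this can only increase the expectation. Now apply Doob's $L^2$ inequality to the submartingale $\exp(\theta Z(t)^2/4l)$.

(d) The condition $R(u)\le r$ says that the two independent Brownian motions issuing from $u$ stay above $-r$. For a motion of duration $l$, this has probability at most $r/\sqrt l$. One of the two must also reach modulus $(n-1)\sqrt h/2$ by time $2h$. The two requirements together have probability at most $Cre^{-cn^2}/\sqrt l$. For $l\le4h$ this is the Gaussian tail bound, since $r/\sqrt l\ge1/2$. For $l>4h$, use the Markov property at time $2h$ and Cauchy--Schwarz. Multiply the bounds for the two sides and integrate $1/\sqrt{u(1-u)}$.
\end{proof}

An \emph{algorithm} evaluates $W$ at $N<\infty$ adaptively chosen points, possibly using independent randomness, and returns a point $\hat x$. It \emph{succeeds} if $R(\hat x)\le\epsilon$. From now on $\epsilon\to0$, $\delta=\delta(\epsilon)\in[\epsilon,1]$ is arbitrary, and we use the notation \eqref{par}. Note that $\lambda_0\to\infty$ and $\lambda\sim\lambda_0=O(L)$.

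\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$. For any algorithms that fail with probability at most $\delta$,
\[
\Pp\bigl(\text{success and }N\le(2-\beta)L\lambda_0\bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Fix a small $\kappa>0$ depending on $\beta$, and then $\theta\in(0,1/2)$ as specified below.

\medskip\noindent\textbf{Part 1: The risk left in the gaps.}
When the algorithm stops, also evaluate $0$, $1$, $\hat x$ and all the points $\hat x\pm\epsilon^2(1+\theta)^i$, $i\ge0$, that lie in $[0,1]$. This adds $O(L/\theta)=o(L\lambda_0)$ evaluations. Let $v$ be the least value seen. For a gap between consecutive evaluation points, let $h$ be its length and $a,b$ the heights of its endpoints above $v-\epsilon$.

Given the data, the paths in the gaps are independent bridges. Success requires all of them to stay above $v-\epsilon$. Hence
\[
\Pp(\text{success}\mid\text{data})\le e^{-\Sigma},\qquad \Sigma=\sum_{\text{gaps}}e^{-2ab/h}.
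\]
On $\{\Sigma\ge z\}$ the conditional odds of success are at most $1/(e^z-1)\le1/z$. Since failure has probability at most $\delta$,
\begin{equation}\label{odds}
\Pp(\text{success and }\Sigma\ge z)\le\delta/z .
\end{equation}

\medskip\noindent\textbf{Part 2: A measure that the gaps must cover.}
Call $u$ \emph{regular} if $R(u)^2\ge2\theta|u-x^*|$, and $R(s)\le(1+\kappa)R(u)$ whenever $|s-u|\le2\theta|u-x^*|$. Let $\nu$ be the measure $R(u)^{-2}du$ restricted to the regular points with $|u-x^*|\ge2L\epsilon^2$.

Define regular times of $Z$ in the same way, with $0$ in place of $x^*$. Brownian scaling is ergodic, so almost surely, for every $t_1>0$,
\[
\lim_{t_0\to0}\frac1{\log(1/t_0)}\int_{t_0}^{t_1}\frac{\one_{t\text{ regular}}}{Z(t)^2}\,dt=\E\frac{\one_{1\text{ regular}}}{Z(1)^2}.
\]
As $\theta\to0$, the right side tends to $\E Z(1)^{-2}=1$. Choose $\theta$ so that it exceeds $1-\kappa$. The almost sure limit passes to both meanders by absolute continuity. Together with Lemma \ref{lem}(b), this shows that with probability tending to one,
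\begin{equation}\label{mass}
\nu([0,1])\ge4(1-\kappa)L\quad\text{and}\quad|H_\epsilon|\le L\epsilon^2 .
\end{equation}

\medskip\noindent\textbf{Part 3: Counting the gaps.}
Assume \eqref{mass}, success, and $N\le(2-\beta)L\lambda_0$. Then $|\hat x-x^*|\le L\epsilon^2$. Suppose a gap contains a regular point $u$ with $|u-x^*|\ge2L\epsilon^2$. The added evaluations ensure that
\[
h\le\theta|u-\hat x|\le2\theta|u-x^*|\le R(u)^2 .
\]
Also $R(u)^2\ge4\theta L\epsilon^2$, so for small $\epsilon$ we get $a,b\le(1+\kappa)R(u)+\epsilon\le(1+2\kappa)R(u)$. These bounds hold for every such $u$ in the gap. Therefore
\[
\nu(\text{gap})\le\min\{1,\ (1+2\kappa)^2h/(ab)\}.
\]
The gaps with $2ab/h>(1-\kappa)\lambda_0$ thus have total mass at most
\[
(4-2\beta+o(1))\,L\,(1+2\kappa)^2/(1-\kappa).
\]
If $\kappa$ is small enough, the other gaps have mass at least $\beta L$, so there are at least $\beta L$ of them. Hence $\Sigma\ge\beta Le^{-(1-\kappa)\lambda_0}=\beta\delta e^{\kappa\lambda_0}$. By \eqref{odds}, the assumed event has probability at most $e^{-\kappa\lambda_0}/\beta$, which tends to zero.
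\end{proof}

\subsection{Theoretical Guarantee for the Restarted Descent}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} stores $O(1)$ points and values, fails with probability $O(\delta/\lambda_0)$, and satisfies $N/(L\lambda_0)\to2$ in probability.
\end{theorem}

\begin{proof}
The storage claim is clear. Call iteration $j$ of the outer loop \emph{stage} $j$. Write $\sigma_j=q^{-j}$, and let $e_j$ be the value of $v-m$ just after the equally spaced evaluations of that stage. Let $h_*$ be the value of $\sigma_j^2/\lambda$ for the last scheduled stage, so that $\log(1/h_*)=O(L)$.

\medskip\noindent\textbf{Part 1: The minimizer is never discarded.}
Let $\Omega$ be the event that
\[
2R(s)R(t)<\lambda\max\{t-s,h_*\}\qquad\text{for all }s\le x^*\le t .
\]
Suppose that $s,t$ violate this. Put $h=\max\{t-s,h_*\}$ and choose a power of two $z\in(h/2,h]$. Round $x^*-s$ and $t-x^*$ up to positive multiples $l,l'$ of $z/\lambda$. Then $l+l'\le(1+2/\lambda)h$, and
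\[
\lambda h\le2\sqrt{ll'}\sqrt{Q_-(l)Q_+(l')}\le(l+l')\,\frac{Q_-(l)+Q_+(l')}2 .
\]
So $Q_-(l)+Q_+(l')\ge2(\lambda-2)$. For fixed $l,l'$ this has probability at most $C\lambda^3e^{-\lambda}$, by conditional independence and Lemma \ref{lem}(c) with $\theta=1-1/\lambda$. There are $O(L\lambda^2)$ triples $(z,l,l')$. Hence
\[
\Pp(\Omega^c)\le CL\lambda^5e^{-\lambda}=O(\delta/\lambda_0).
\]

On $\Omega$, a piece containing $x^*$ cannot be discarded, since $v\ge m$. By induction, such a piece is kept at every stage $j$. Its endpoints satisfy $2R(s)R(t)<\sigma_j^2$, so $v-m\le\sigma_j$ at the end of the stage. In particular, the algorithm succeeds on $\Omega$.

\medskip\noindent\textbf{Part 2: The bracket and the record.}
In Parts 2 and 3, all probabilities and expectations are restricted to $\Omega$. Fix $j\ge2$ and write $\sigma=\sigma_j$ and $\bar\rho=2q^2\sigma$.

A piece kept at stage $j-1$ has length at most $q^2\sigma^2/\lambda$. It has an endpoint with error at most $\rho_j=e_{j-1}+\sigma_{j-1}$. The initial bracket of stage $j$ therefore lies in $H_{\rho_j}$, extended by $q^2\sigma^2/\lambda$ at each end. By Part 1,
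\[
e_j\le q\sigma\qquad\text{and}\qquad\rho_j\le\bar\rho .
\]
By Lemma \ref{lem}(b), $|H_{\bar\rho}|\le\sqrt\lambda\,\bar\rho^2$ except with probability $C\lambda^{-1/8}$. In that case one of the equally spaced points is within $6q^4\sigma^2/\sqrt\lambda$ of $x^*$. Lemma \ref{lem}(c) and Markov's inequality give
\[
\Pp(e_j>\sigma)\le C\lambda^{-1/8}+Cq^4/\sqrt\lambda\le C\lambda^{-1/8}.
\]
Call a stage $j\ge3$ \emph{good} if $e_j\le\sigma_j$ and $e_{j-1}\le\sigma_{j-1}$. It fails to be good with probability at most $C\lambda^{-1/8}$. In a good stage, $\rho_j\le2q\sigma$.

\medskip\noindent\textbf{Part 3: The cost of a stage $j\ge3$.}
The move that closes the bracket needs no evaluation. Every other move has length equal to its final value of $h$, which is at least $\sigma^2/\lambda$. We divide these moves into three classes.

\emph{Moves not contained in $H_{\rho_j}$.} There are $O(q^2)$ of them. Each uses at most $2+\log_2(\lambda d/\sigma^2)$ evaluations, where $d$ is the length of the initial bracket. By Lemma \ref{lem}(b), their expected total cost is $O(q^2\log\lambda)=o(\lambda)$.

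\emph{Smooth moves.} These are the remaining moves that have no rejected trial and on which $\osc W\le\eta\sqrt{\lambda h}$. Each costs one evaluation, which we spread over the move with density $1/h$. At a point $u$ of the move,
\[
R(u)\le e_j+\sqrt{\frac{\lambda h}{2(1-\eta)}}+\eta\sqrt{\lambda h}.
\]
For small $\eta$ it follows that
\[
\frac1h\le\frac{\lambda}{\max\{\sigma,\ \sqrt2(1-3\eta)(R(u)-e_j)\}^2}.
\]
By Lemma \ref{lem}(a), the expected cost on the event that the stage is good is at most
\[
4\lambda\int_0^\infty\frac{\min\{r,2q\sigma\}\,dr}{\max\{\sigma,\ \sqrt2(1-3\eta)(r-\sigma)\}^2}=\frac{2\lambda\,(\log q+O(1))}{(1-3\eta)^2}.
\]
In any stage, $e_j\le q\sigma$ bounds the density by $16q^4\lambda/(R(u)+\bar\rho)^2$, and so the cost by $16q^4\lambda\Psi_{\bar\rho}$. By Cauchy--Schwarz and Lemma \ref{lem}(b), the event that the stage is not good contributes at most $Cq^4\lambda^{15/16}=o(\lambda)$.

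\emph{Rough moves.} These are all the others. Let $a$ be the value of $W(s)-v$ at the start of such a move. Let $u$ be a point of the move and put $w=w_h(u)$. We claim that
\begin{equation}\label{rough}
w\ge\eta\max\{a,\sqrt{\lambda h/2}\}.
\end{equation}
If no trial was rejected, then $w>\eta\sqrt{\lambda h}$ and $a\le\sqrt{\lambda h}$. Otherwise, let the last rejected trial have step $h'\in[h,2h]$ and begin with $W(s)-v=a'\ge a$. We have $\lambda h'\le2(1-\eta)a'^2$. The trial would thus have led to a discard if $W(t)\ge W(s)-\eta a'$. So $w>\eta a'$, which proves \eqref{rough}.

Since $\sigma\le\sqrt{\lambda h}$, inequality \eqref{rough} gives $R(u)\le q\sigma+a+w\le4qw/\eta$. It also bounds the first trial step $h_0$ by $2w^2/(\eta^2\lambda)$. The number of trials is at most $2+\log_2(h_0/h)\le3h_0/h\le w^2/h$ for large $\lambda$. Spread over the move, the cost has density at most $w^2/h^2$.

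Round $h$ up to a power of two $z$, and put $n=\lceil w_z(u)/\sqrt z\rceil$. Then $n\ge\lambda^{1/4}/2$, the density is at most $4n^2/z$, and $u$ belongs to the set
\[
\{u\in H_{\bar\rho}:\ R(u)\le r,\ w_z(u)\ge(n-1)\sqrt z\},\qquad r=4qn\sqrt z/\eta .
\]
By Lemma \ref{lem}(a) and (d), the expected measure of this set is at most both $4r\bar\rho$ and $Cr^2e^{-cn^2}$. It is therefore at most their geometric mean. Summing over $n$ and over powers of two $z$, the expected cost of rough moves is at most
\[
C\Bigl(\frac q\eta\Bigr)^{3/2}\sum_{z\ge\sigma^2/\lambda}\frac{\bar\rho^{1/2}}{z^{1/4}}\sum_{n\ge\lambda^{1/4}/2}n^{7/2}e^{-cn^2}\le\lambda^Ce^{-c\sqrt\lambda}=o(1).
\]

Including the $\lceil\lambda\rceil+1$ initial evaluations, the stage has expected cost at most $(2+o(1))\lambda\log q$, uniformly in $j$.

\medskip\noindent\textbf{Part 4: Summing the stages.}
Stages $0,1,2$ have $O(\lambda q^4)$ moves of cost $O(\log\lambda)$ each, which is $o(L\lambda)$ in total. There are $(1+o(1))L/\log q$ stages. Hence $\E[N\one_\Omega]\le(2+o(1))L\lambda_0$. On the other hand, $\Pp(\Omega)\to1$ and the algorithm succeeds on $\Omega$. For each $\beta>0$, Theorem \ref{thm:lower} then gives $N\one_\Omega\ge(2-\beta)L\lambda_0$ with probability tending to one. The two bounds together force $N/(L\lambda_0)\to2$ in probability.
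\end{proof}

\section{Results and Discussion}
We compare the methods through the proved rates; no numerical experiments are reported.

\subsection{Fixed Step vs Restarted Super Gradient Descent}
By Proposition \ref{prop} and Theorem \ref{thm:law}(a), SuGD with any fixed $\alpha<1/(1+k)$ misses the minimum of $f_r$ with probability tending to one. So the guarantee of \cite{achour} must be read as an approximation guarantee when the step depends only on $k$. With $n$ evaluations, a small fixed step gives at best an error exponent of order $n^{1/3}$, attained with $\alpha$ of order $n^{-2/3}$. The restarted rule does much better.

\begin{corollary}\label{cor}
Fix $\beta\in(0,1/2)$ and allow at most $n$ evaluations. With probability tending to one, Algorithm \ref{alg}, suitably tuned, has error at most $\exp(-(\frac12-\beta)n/\log n)$. With probability tending to one, any algorithm has error greater than $\exp(-(\frac12+\beta)n/\log n)$.
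\end{corollary}

\begin{proof}
Take $\delta=1$ and $L=(\frac12\mp\beta)n/\log n$, so that $2L\lambda_0\sim(1\mp2\beta)n$. For the first claim, apply Theorem \ref{thm:upper} and stop the algorithm after $n$ evaluations. For the second, apply Theorem \ref{thm:lower}.
\end{proof}

\subsection{Comparison with Existing Algorithms}
The table lists the number of evaluations used to reach error $\epsilon=e^{-L}$.

\begin{center}
\begin{tabular}{lccc}
\hline
Method & Failure probability & Evaluations & Stored points\\
\hline
Uniform grid \cite{agp} & fixed & $\Theta(e^{2L})$ & $O(1)$\\
SuGD, tuned fixed step & fixed & $\Theta(L^3)$ & $2$\\
Optimistic search \cite{grill} & $\epsilon$ & $O(L^2)$ & growing\\
Algorithm \ref{alg} & $\epsilon$ & $(2+o(1))L^2$ & $O(1)$\\
Algorithm \ref{alg} & fixed & $(2+o(1))L\log L$ & $O(1)$\\
\hline
\end{tabular}
\end{center}

The last two rows are optimal. With $\delta=\epsilon$, Theorem \ref{thm:lower} gives $\E N\ge(2-o(1))L^2$ for every algorithm, so the bound of \cite{grill} has the best possible order at that confidence. For fixed $\delta$, the order in Calvin's lower bound \cite{calvin07} is attained, and the exact constant is $2$.

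These results have limits. Our upper bound holds in probability, and in expectation on $\Omega$, whereas the bound of \cite{grill} is an unrestricted expectation. Algorithm \ref{alg} uses the variance of the Brownian motion, which the fixed-step rule does not need. Its parameters were chosen to simplify the proof, and the $o(1)$ terms decay slowly. We also have no closed form for $\gamma$ beyond \eqref{Y}.

\section{Conclusion}
We determined the accuracy of Super Gradient Descent on a typical Lipschitz function. With a fixed step, it loses the minimizer at a rate proportional to $\sqrt\alpha$ per scale, which yields an exponential law for the logarithm of its error. Squared-height steps, a test of each move and restarts remove this loss with high probability while keeping the memory constant. The resulting method needs asymptotically as few evaluations of a Brownian path as any algorithm.

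\end{document}
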